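# Noise Tolerance of the Listwise Approach to Ranking - Limits and a Convex Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much label noise a ranking loss can withstand when the model scores each of $n$ objects and sorts. Xia et al. (2008) analyzed the consistency of listwise losses on order preserving distributions. We assume instead that each label is a complete list, and that each pair is inverted, relative to the most probable list, with probability at most $\eta$. The likelihood, cosine and top-1 cross entropy losses can then be inconsistent at $\eta=O(1/n)$. Every pointwise loss can be inconsistent at $\eta=O(n^{-1/2})$, which is tight. Every sum of convex functions of pairwise score differences can be inconsistent at $\eta=O(n^{-1/4})$. Our main result is that neither convexity nor sorting forces such polynomial decay: we construct a smooth convex listwise loss that is consistent whenever $\eta\le c/(\log n)^{11}$, for an absolute constant $c>0$. This is optimal up to a polylogarithmic factor. We do not give a polynomial-time algorithm for evaluating the loss.

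## 1. Introduction

Most methods for learning to rank give each object a score and sort the scores. They differ in whether the training loss examines single objects, pairs, or the whole list.

Xia et al. (2008) gave the listwise approach a statistical foundation. They took the most probable permutation as the target, and gave a sufficient condition for recovering it: the loss is order sensitive and the distribution is order preserving. They left weaker conditions as an open direction.

Order preservation constrains the probability of every permutation. It can fail even when almost every label is correct, if the few mistakes are systematic. We therefore ask what a loss can achieve when the noise is small but otherwise arbitrary. The *tolerance* of a loss is the level $\eta$ up to which it remains consistent whenever each pair is inverted with probability at most $\eta$.

First, we bound the tolerance of the pointwise and pairwise approaches. One distribution with noise $O(n^{-1/2})$ defeats every pointwise loss. Another, with noise $O(n^{-1/4})$, defeats every sum of convex functions of score differences, whatever weights and margins it uses.

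Second, we examine particular losses. Those of ListMLE, RankCosine and top-1 ListNet have tolerance $O(1/n)$. A Huber loss on positions reaches order $n^{-1/2}$.

Third, we construct a convex listwise loss with tolerance at least $c/(\log n)^{11}$. It uses one score per object, one label at a time, and ordinary sorting. For long lists, therefore, the listwise approach has a guarantee that no pointwise or convex pairwise loss can match, although the three listwise losses above do not have it. The construction shows what convex losses can do, and is not offered as a practical algorithm.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves the first two groups of results. Section 5 defines the new loss, Section 6 proves its consistency, and Section 7 concludes.

## 2. Related Work

The analysis of Xia et al. (2008) was extended to top-$k$ ranking by Xia et al. (2009). Lan et al. (2012) proved consistency of pairwise methods under another structural assumption on the distribution.

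On the negative side, Duchi et al. (2013) showed that common convex pairwise losses are inconsistent even under a low-noise condition on preference graphs. Calauzènes et al. (2012) ruled out convex score-based losses that are calibrated on all distributions for several ranking metrics, and Calauzènes and Usunier (2020) characterized the metrics that admit such losses. These results do not determine how the tolerable noise depends on list length. Cheng and Duchi (2025) restore consistency by aggregating several labels for one query, which we do not allow.

Our noise condition is the low-noise condition of Korba et al. (2017), with the added requirement that the majority order be the most probable list. See also Clémençon et al. (2018) and Fotakis et al. (2022). With a separate output for every pair, any $\eta<1/2$ is easy to handle. The difficulty is to use only $n$ scores.

The closest positive result we know comes from voting theory: the Borda rule respects pairwise majorities larger than $1-1/n$ (Baharad & Nitzan, 2003). This gives tolerance $1/n$ for least squares on positions, and Proposition 6 is the converse calculation. Nueve et al. (2024) study square losses on the permutahedron when one label carries almost all the probability. We know of no earlier guarantee of order better than $1/n$ for a convex score-and-sort loss under our condition.

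Our proofs borrow the loss function of Huber (1964), the binary search argument of Ergün et al. (2000), and comparison with a concave modulus of continuity in the manner of Ishii and Lions (1990). We use the standard subgradient rules for sums, finite maxima and infimal convolutions (Rockafellar, 1970).

## 3. Listwise Approach

Fix a query with objects $1,\dots,n$. A label is a permutation $y$, where $y(t)$ is the object at position $t$, and $p$ is the distribution of the label. The model outputs $g\in\mathbb R^n$ and sorts in descending order. A loss reads the scores in the order of the label, so its expected value is

$$Q(g)=\sum_y p_y\,\Phi(g_{y(1)},\dots,g_{y(n)}).$$

As in Xia et al. (2008), the scores may be chosen freely for each query.

**Definition 1.** *A loss is pointwise if $\Phi(h)=\sum_t\ell_t(h_t)$ for arbitrary real functions $\ell_t$. It is convex pairwise if $\Phi(h)=\sum_{s<t}\ell_{st}(h_s-h_t)$ for convex functions $\ell_{st}:\mathbb R\to\mathbb R$.*

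The second class contains the pairwise hinge, exponential and logistic losses, with any nonnegative weights and any margins that depend on positions in the label.

**Definition 2.** *A distribution has noise at most $\eta$ if it has a unique most probable permutation $y^*$, and each pair of objects is ordered differently from $y^*$ with probability at most $\eta$.*

No independence between pairs is assumed. For small $\eta$, this condition neither implies nor follows from order preservation. We rename the objects so that $y^*$ is the identity.

**Definition 3.** *A loss is consistent on $p$ if $\inf_g Q(g)$ is strictly smaller than the infimum of $Q$ over vectors that violate $g_1>\dots>g_n$. Its tolerance is the supremum of those $\eta<1/2$ for which it is consistent on every distribution with noise at most $\eta$, or zero if there are none.*

This is the notion of consistency used by Xia et al., with ties counted as errors. If exchanging two particular scores never changes $Q$, the loss is inconsistent on $p$.

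## 4. Theoretical Analysis

None of the counterexamples below is order preserving, so they do not conflict with the results of Xia et al.

### 4.1. Limits on Consistency

**Theorem 4.** *For all sufficiently large $n$:*

*(a) there is a distribution with noise $O(n^{-1/2})$ on which every pointwise loss is inconsistent;*

*(b) there is a distribution with noise $O(n^{-1/4})$ on which every convex pairwise loss is inconsistent.*

*Proof.* Take integers $K\ge1$ and $L\ge4$ with $2K<L\le n$, and take $0\le\theta<1/2$. Call objects $1,\dots,n-2$ *ordinary*. Call the last $L$ positions the *zone*, and regard them as a cycle.

Define a distribution $q$ as follows. Choose $L-2$ ordinary objects uniformly, and put the other ordinary objects in the first $n-L$ positions in the correct order. Put object $n-1$ at a uniform position of the zone. Put object $n$ a uniform number of steps from $\{1,\dots,K\}$ further along the cycle. Fill the rest of the zone with the chosen objects in random order.

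To draw from $p$, draw from $q$ and, with probability $\theta$, exchange object $n$ with a uniformly chosen object, possibly itself. Each pair is inverted with probability at most $\max(2L/n,K/L)+\theta$.

The distribution $q$ has a constant mass $q_0$ on its support, which contains the identity. Under $p$, each permutation in this support has mass $(1-\theta+\theta K/n)q_0$, and every other permutation has mass at most $\theta q_0$. To make the identity the unique mode, we transfer to it an arbitrarily small mass from the permutation that exchanges only $n-3$ and $n-2$. This increases no inversion probability. It preserves the joint law of the first $n-L$ entries and the positions of $n-1$ and $n$.

(a) Take $K=1$, $L=\lceil\sqrt n\rceil$ and $\theta=0$. The positions of $n-1$ and $n$ have the same law. For a pointwise loss, $Q$ is therefore symmetric in $g_{n-1}$ and $g_n$.

(b) Take $K=\lceil n^{1/2}\rceil$, $L=\lceil n^{3/4}\rceil$ and $\theta=3n^{-1/4}$, and put $\kappa=1-\theta$. We claim that for all positions $s\ne t$ and all ordinary $j$,

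$$\Pr(n\text{ at }s)-\kappa\Pr(n-1\text{ at }s)=\theta/n, \tag{1}$$

$$\kappa\Pr(n-1\text{ at }s,\ j\text{ at }t)\le\Pr(n\text{ at }s,\ j\text{ at }t). \tag{2}$$

We verify these before the transfer of mass. Object $n-1$ always stays in the zone, and $p$ is invariant under rotations of the zone. This gives (1), and reduces (2) to the case where $s$ is in the zone.

If $t$ is outside the zone, the exchange cannot bring $j$ to $t$. The number $\kappa\,q(j\text{ at }t)/L$ then lies between the two sides of (2).

If $t$ is in the zone, neither side of (2) depends on $j$, so we may sum over $j$. The left side becomes at most $\kappa/L$. The right side becomes

$$\frac\kappa L+\frac\theta n-\Pr(n\text{ at }s,\ n-1\text{ at }t)\ \ge\ \frac\kappa L+\frac\theta n-\frac1{KL}-\frac{2\theta}{nL}\ >\ \frac\kappa L,$$

since $\theta KL\ge3n$ and $L\ge4$. The transfer affects only these strict inequalities, so a small enough transfer preserves (1) and (2).

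Now fix a convex pairwise loss. For $s<t$ put $\ell_{ts}(z)=\ell_{st}(-z)$. Let $\ell'_{st}$ denote the average of the left and right derivatives, and define

$$a_s=\sum_{t\ne s}\ell'_{st}(0),\qquad \alpha_{st}(z)=\ell'_{st}(0)-\ell'_{st}(-z).$$

Then $\sum_sa_s=0$, and each $\alpha_{st}$ is nondecreasing with $\alpha_{st}(0)=0$. A subgradient of $Q$ is given by

$$\gamma_i=\sum_s\Pr(i\text{ at }s)\,a_s-\sum_{s\ne t}\sum_{j\ne i}\Pr(i\text{ at }s,\ j\text{ at }t)\,\alpha_{st}(g_j-g_i).$$

Suppose $g_1\ge\dots\ge g_n$, and consider $\gamma_n-\kappa\gamma_{n-1}$. The terms containing $a_s$ cancel by (1). The terms involving both $n-1$ and $n$ are nonpositive. The remaining terms have a nonpositive sum by (2), because $\alpha_{st}(g_j-g_n)\ge\alpha_{st}(g_j-g_{n-1})\ge0$ for ordinary $j$.

Hence we can raise $g_n$ at rate $1$ and lower $g_{n-1}$ at rate $\kappa$ until they tie, without increasing $Q$. The loss is inconsistent. ∎

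### 4.2. Case Studies

#### 4.2.1. Likelihood Loss

ListMLE uses $\Phi(h)=\sum_t\big(\log\sum_{s\ge t}e^{h_s}-h_t\big)$.

**Proposition 5.** *For $n\ge8$, the likelihood loss has tolerance at most $3/(n-1)$.*

*Proof.* Give mass $\eta=3/(n-1)$ to $(2,3,\dots,n,1)$ and the rest to the identity. The function $Q$ is invariant under adding a constant to all scores, and it is at least $\eta\max(g_2-g_1,\dots,g_n-g_{n-1},g_1-g_n)$. It therefore has a minimizer.

Suppose that a minimizer has $g_1\ge g_2$. Write $w_i=e^{g_i}$ and $W_i=\sum_{k\ge i}w_k$. The equation $\partial_2Q=0$ reads $1=w_2/W_1+(1-\eta)w_2/W_2$, so $W_2<2w_2\le2w_1$. But then

$$\partial_1Q=(1-\eta)\Big(\frac{w_1}{W_1}-1\Big)+\eta\sum_{i=2}^n\frac{w_1}{w_1+W_i}>-1+\frac{\eta(n-1)}3=0,$$

a contradiction. ∎

#### 4.2.2. Cosine and Cross Entropy Losses

RankCosine (Qin et al., 2008) and top-1 ListNet (Cao et al., 2007) map the positions of the label to target scores $\psi_1>\dots>\psi_n$.

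**Proposition 6.** *For $n\ge3$ and every such mapping, the cosine loss and the top-1 cross entropy loss have tolerance at most $1/n$.*

*Proof.* Put $a_t=\psi_t/\|\psi\|_2$ for the first loss and $a_t=e^{\psi_t}/\sum_se^{\psi_s}$ for the second. Let $\mu_i=\mathbb E\,a_{y^{-1}(i)}$. Up to additive constants, the expected losses are $-\langle\mu,g\rangle/(2\|g\|_2)$ and $\log\sum_ie^{g_i}-\langle\mu,g\rangle$.

Choose $k$ with $a_k-a_{k+1}\le(a_1-a_n)/(n-1)$. Give mass $\eta$ to a list with $k+1$ first and $k$ last, and the rest to the identity. Then

$$\mu_k-\mu_{k+1}=(1-\eta)(a_k-a_{k+1})-\eta(a_1-a_n).$$

This vanishes for some $\eta\le1/n$, and then $Q$ is symmetric in $g_k$ and $g_{k+1}$. ∎

#### 4.2.3. Huber Loss

Let $H(0)=0$, and let $H'(z)$ be $z$ clipped to $[-4\sqrt n,4\sqrt n]$. The next result shows that Theorem 4(a) is tight.

**Proposition 7.** *The convex pointwise loss $\Phi(h)=\sum_tH(-h_t-t)$ has tolerance at least $1/(20\sqrt n)$.*

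*Proof.* Let the noise be at most $\eta=1/(20\sqrt n)$, and let $\pi_i$ be the position of object $i$. Then $Q=\sum_iQ_i(-g_i)$, where $Q_i(x)=\mathbb E H(x-\pi_i)$. Since $\mathbb E|\pi_i-i|\le\eta n$, we have $|\pi_i-i|\le\sqrt n$ with probability at least $0.95$. Thus every zero $x$ of $Q_i'$ satisfies $|x-i|\le2\sqrt n$.

At such a zero, consider $H'(x-\pi_i)-H'(x-\pi_{i+1})$. With probability at least $0.85$, neither term is clipped and the pair is in the correct order, so the difference is at least $1$. It is negative only when the pair is inverted, and it is always at least $-8\sqrt n$. Hence $Q'_{i+1}(x)\le-0.85+0.4<0$.

Every minimizer of $Q_{i+1}$ therefore exceeds every minimizer of $Q_i$. Since $Q$ is coercive, the loss is consistent. ∎

Table 1 collects these bounds and the one proved next.

*Table 1. Tolerance of surrogate losses.*

| Loss | Tolerance | Evaluation time |
|---|---|---|
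| Likelihood, cosine, top-1 cross entropy | $O(1/n)$ | $O(n)$ |
| Huber | $\Theta(n^{-1/2})$ | $O(n)$ |
| Any pointwise loss | $O(n^{-1/2})$ | depends on the loss |
| Any convex pairwise loss | $O(n^{-1/4})$ | depends on the loss |
| Pruning loss (convex, listwise) | $\Omega((\log n)^{-11})$ | no polynomial bound proved |

## 5. ListPrune

In a noisy list, misplaced objects can shift every position by about $\eta n$. Removing the objects whose scores are far from those of their neighbors makes positions reliable on a shorter scale, and this step can be repeated in shorter windows.

Removal by a threshold need not preserve convexity. Instead we *maximize* over the set of removed objects, with a reward for removing a distant object and a fee for each removal. The reward must have a larger slope than the loss on the shorter scale. We arrange for the slope to increase by only $2$ from one scale to the next.

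Let $C$ be a sufficiently large absolute integer, and put

$$b=C\lceil\log_2n\rceil,\qquad J=\lceil\log_bn\rceil\le b/C.$$

Let $H_j(0)=0$, and let $H_j'(z)$ be $z/b^j$ clipped to $[-1,1]$.

We define functions of finite real sequences, all equal to zero on the empty sequence. Start with $f_0=F_0=0$. At level $j=1,\dots,J$, write $R=b^{j+1}$. Let $\bar v$ be $v$ with each entry clipped to $[-R,R]$, and let $v_S$ be the subsequence indexed by $S$, renumbered from $1$. For sequences of length $m\le b^j$, define

$$P_j(v)=\max_{S\subseteq\{1,\dots,m\}}\Big\{F_{j-1}(v_S)+\sum_{t\notin S}\big((2j-1)|v_t|-R/2\big)\Big\}, \tag{3}$$

$$G_j(v)=\sum_{t=1}^mH_j(v_t-t)+P_j(\bar v)+(2j-1)\|v-\bar v\|_1, \tag{4}$$

$$f_j(x)=\min_{c\in\mathbb R}G_j(x-c\mathbf 1). \tag{5}$$

For sequences of any length, define

$$F_j(x)=b^{-j}\sum_{a\in\mathbb Z}f_j(x_{a+1},\dots,x_{a+b^j}), \tag{6}$$

where indices outside the sequence are dropped. We call the sequences in this sum *windows*.

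The *pruning loss* is $\Phi(h)=f_J(-h)$. ListPrune minimizes this loss and sorts the scores.

**Theorem 8.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, the pruning loss is nonnegative and convex and has tolerance at least $c/(\log n)^{11}$. The same holds for an infinitely differentiable smoothing of it.*

## 6. Consistency of ListPrune

We first show that (3) removes the intended entries. We then show that, near evenly spaced scores in the correct order, the subgradients of the expected loss are close to the gradient of a fixed quadratic. Finally we use that quadratic to locate the minimizers.

Constants in $O(\cdot)$ are absolute and independent of $C$. Thus a quantity $O(J/b)$ can be made as small as required.

### 6.1. Properties of the Loss Function

**Lemma 9.** *The functions $f_j$ and $F_j$ are nonnegative, convex, and invariant under adding a constant to all entries. They are $2j$-Lipschitz in the $\ell_1$ norm. On a sequence $x$ of length $m$, they are at most $mb^j+2j\|x\|_1$.*

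*Proof.* We use induction on $j$. The function $P_j$ is convex and $(2j-1)$-Lipschitz. It is nonnegative because $S$ may contain every index.

For $v'\in[-R,R]^m$ we have $\|v-v'\|_1=\|v-\bar v\|_1+\|\bar v-v'\|_1$. The last two terms of (4) therefore equal

$$\min_{v'\in[-R,R]^m}\big\{P_j(v')+(2j-1)\|v-v'\|_1\big\}, \tag{7}$$

which is convex and $(2j-1)$-Lipschitz. Hence $G_j$ is convex, coercive and $2j$-Lipschitz. Minimizing over $c$ preserves convexity and the Lipschitz bound, and gives the invariance.

On the zero sequence, $f_j\le mb^j/2+mb^{j-1}\le mb^j$, which gives the upper bound. All these properties pass to $F_j$, because each entry lies in exactly $b^j$ windows. ∎

Call a minimizer $c$ in (5) a *center* of $x$, and put $v=x-c\mathbf 1$. Call a maximizer $S$ in $P_j(\bar v)$ a *kept set*.

Every subgradient $\gamma$ of $f_j$ at $x$ has sum zero and entries bounded by $2j$. It is also a subgradient of $G_j$ at $v$. Applying the subgradient rules to (7) and (3) gives

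$$\gamma_t=H_j'(v_t-t)+\nu_t+\mathbb E_S\,\beta^S_t \tag{8}$$

for some distribution on kept sets $S$. The terms have the following properties.

- The vector $\nu$ is normal to the box at $\bar v$. Thus $\nu_tv_t\ge0$, and $\nu_t=0$ if $|v_t|<R$.
- The vector $(\beta^S_t)_{t\in S}$ is a subgradient of $F_{j-1}$ at $\bar v_S$. It has sum zero and entries bounded by $2j-2$.
- If $t\notin S$ and $v_t\ne0$, then $\beta^S_t=(2j-1)\operatorname{sign}v_t$.

**Lemma 10.** *Let $x$ have length $1\le m\le b^j$. If at most $k$ entries lie outside $[-A,A]$ and $m\ge4Jk$, then every center satisfies $|c|\le A+2b^j$.*

*Proof.* Suppose $c>A+2b^j$. Each entry in $[-A,A]$ then has $v_t<0$ and $H_j'(v_t-t)=-1$. By (8), the sum of $\gamma_t$ over these entries is at most $-(m-k)+(2j-2)k$. Since $\gamma$ has sum zero, the same sum is at least $-2jk$. Hence $m\le(4j-1)k$, a contradiction.

If $c<-A-2b^j$, the same argument applies with signs reversed, since $t\le b^j$. ∎

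### 6.2. Pruning

Removing an entry renumbers the later entries and changes many windows. The next lemma bounds the total effect.

**Lemma 11.** *Let $0\le j\le J$, let $x$ have all entries in $[-b^{j+2},b^{j+2}]$, and let $x'$ be $x$ with entry $t$ removed.*

*(a) We have $|F_j(x)-F_j(x')|\le13Jb^{j+2}$.*

*(b) Let $0\le k\le b^{j-2}$ be an integer. Suppose that $x_t=0$, that at most $k$ entries exceed $6b^{j+1}$ in absolute value, and that $x'$ has length at least $4Jk$. Then $|F_j(x)-F_j(x')|=O(Jb^{j+1})$.*

*Proof.* The case $j=0$ is trivial. Assume (a) at level $j-1$, and write $w=b^j$.

Let $U^+$, of length at most $w$, be a sequence $U$ with one entry $\xi$ inserted. For every $c$,

$$|G_j(U^+-c\mathbf 1)-G_j(U-c\mathbf 1)|\le2J|\xi-c|+14Jb^{j+1}. \tag{9}$$

Indeed, the Huber sum changes by at most $|\xi-c|+2w$. In (3), keeping the new entry changes the objective by at most $13Jb^{j+1}$, by (a) at level $j-1$. Omitting it adds its reward minus the fee $R/2$. The reward and the new clipping term together equal $(2j-1)|\xi-c|$. This proves (9).

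Evaluating (9) at centers of $U$ and $U^+$ bounds $|f_j(U^+)-f_j(U)|$. If $U$ is empty, only a center of $U^+$ is needed.

Now compare the sums (6) for $x$ and $x'$. After common windows cancel, the indices $a=t-w,\dots,t-1$ remain for $x$, and $a=t-w,\dots,t-2$ remain for $x'$. Pair the windows with the same index $a$. Each is obtained from

$$U_a=(x'_{a+1},\dots,x'_{a+w-1})$$

by at most one insertion. The inserted entries are $x_t$ and, if it exists, $x_{a+w+1}$.

(a) By Lemma 10, all centers have absolute value at most $b^{j+2}+2b^j$. By (9), each insertion changes $f_j$ by at most $5Jb^{j+2}$. By Lemma 9, the unpaired window has value at most $3Jwb^{j+2}$. Summing and dividing by $w$ gives (a).

(b) Both $w-1$ and the length of $x'$ are at least $4Jk$. Hence at most $8Jk$ of the sequences $U_a$ have length below $4Jk$. By the estimate in (a), their pairs contribute at most $80J^2kb^{j+2}=O(Jwb^{j+1})$.

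For every other $a$, Lemma 10 bounds the centers by $7b^{j+1}$. The pair then contributes $O(Jb^{j+1})+2J|x_{a+w+1}|$.

Any $w$ entries of $x$ have total absolute value at most $6wb^{j+1}+kb^{j+2}\le7wb^{j+1}$. So these pairs and the unpaired window also contribute $O(Jwb^{j+1})$ in total. Dividing by $w$ gives (b). ∎

**Lemma 12.** *Let $1\le j\le J$, and let $x$ have length $1\le m\le b^j$. Suppose that at most $m/b^3$ entries lie outside $[-2b^j,2b^j]$. Then every center satisfies $|c|\le4b^j$. Every kept set contains all entries in $[-2b^j,2b^j]$, and contains no entry with $|v_t|\ge R$.*

*Proof.* Call the entries in $[-2b^j,2b^j]$ *near*, and let $k$ be the number of other entries. Lemma 10 gives $|c|\le4b^j$, so near entries have $|v_t|\le6b^j$. Let $S$ be a kept set.

If $k\ge1$, then $|S|>4Jk$. Otherwise $S$ omits at least $m/2$ near entries, each contributing at most $-R/4$ to the objective in (3). By Lemma 9, the objective is then at most $O(J^2kR)-mR/8<0$, whereas $P_j\ge0$.

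Consider adding one index $t$ to $S$, or removing one. Move its value to zero using the Lipschitz bound, and then apply Lemma 11(b) at level $j-1$. This shows that $F_{j-1}(\bar v_S)$ changes by at most

$$(2j-2)|\bar v_t|+O(Jb^j)\le(2j-2)|\bar v_t|+R/8.$$

Removing an entry with $|\bar v_t|=R$ would therefore raise the objective by at least $R-R/2-R/8>0$. Adding an omitted near entry would raise it by at least $R/2-R/8-24Jb^j>0$. Both contradict the choice of $S$. ∎

### 6.3. The Expected Loss

Write $-g_i=i+u_i$ and regard $Q$ as a function of $u$. Put

$$\Delta(u)=\max_i|u_{i+1}-u_i|.$$

If $\Delta(u)\le1/2$, the scores are strictly in the correct order.

For each $l=1,\dots,J-1$, cut the integers into intervals of length $b^l$, using independent uniform offsets. The cuts of the levels $l\ge j$ divide $\{1,\dots,n\}$ into *cells of level $j$*. At level $J$ there is a single cell. Let $\Pi_j$ replace each coordinate by the average over its level-$j$ cell, and define

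$$M=\sum_{j=1}^Jb^{-j}\,\mathbb E(\mathrm{Id}-\Pi_j).$$

Each $\Pi_j$ is an orthogonal projection. Thus $M$ is symmetric and positive semidefinite, and its kernel consists of the constant vectors.

**Lemma 13.** *Suppose that each pair is inverted with probability at most $b^{-11}$. If $\Delta(u)\le1/2$, then every subgradient $\gamma$ of $Q$ at $u$ satisfies $\|\gamma-Mu\|_\infty=O(J^2b^{-4})$.*

*Proof.* Fix a balanced binary search tree on $1,\dots,n$. Given $y$, call an object *bad* if it is inverted with one of its ancestors, and *good* otherwise. Each object is bad with probability at most $b^{-10}$. Any two good objects are in the correct order, as comparison with their lowest common ancestor shows.

Fix an object $i$ and put $\delta=b^{-4}$. Let $k_j$ be the number of bad objects $l$ with $|l-i|\le3b^{j+2}$. Then $k_j$ is nondecreasing in $j$, and $\mathbb Ek_j\le b^{-10}\min(n,7b^{j+2})$.

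*Step 1: following one object.* For $0\le j<J$, draw $\lambda_j$ uniformly from $\{0,\dots,b^j-1\}$, independently of one another and of $y$. Put $\rho_j=b^j-1-\lambda_j$, and

$$\lambda_j^*=\min_{j\le l<J}\lambda_l,\qquad \rho_j^*=\min_{j\le l<J}\rho_l,\qquad I_j=[i-\lambda_j^*,\,i+\rho_j^*]\cap\{1,\dots,n\}.$$

Let $I_J=\{1,\dots,n\}$. For $j\ge1$, the interval $I_j$ has the law of the level-$j$ cell of $i$. Hence

$$(Mu)_i=\mathbb E\sum_{j=1}^Jb^{-j}\big(u_i-\operatorname{mean}_{I_j}u\big). \tag{10}$$

Call level $j\ge1$ *successful* if $i$ is good, $k_J\le\delta n$, and $k_l\le\delta\min(\lambda_l,\rho_l)$ for all $j\le l<J$. The probability that some level is unsuccessful is at most

$$b^{-10}+\frac{\mathbb Ek_J}{\delta n}+\sum_{l=1}^{J-1}\frac{2\,\mathbb Ek_l}{\delta b^l}=O(J\delta). \tag{11}$$

We give object $l$ the value $l+u_l$, and index subgradients by objects. Let $X_J$ be the whole list $y$. By the sum rule, $\gamma$ is the expectation of subgradients $\gamma^{(J)}$ of $f_J$ at $X_J$.

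Suppose we have reached a list $X_j$ containing $i$, with a subgradient $\gamma^{(j)}$ of $f_j$. Fix a center, and write $z_l=v_t-t$ when object $l$ is at position $t$ of $X_j$. If every kept set contains $i$ and contains no entry with $|v_t|\ge R$, then (8) and (6) give

$$\gamma^{(j)}_i=H_j'(z_i)+\mathbb E\,\gamma^{(j-1)}_i. \tag{12}$$

Here the expectation is over a kept set and, independently, $\lambda_{j-1}$. The list $X_{j-1}$ is the window of the kept list that extends $\lambda_{j-1}$ places before $i$ and $\rho_{j-1}$ places after it. The vector $\gamma^{(j-1)}$ is a subgradient of $f_{j-1}$ at $X_{j-1}$.

*Step 2: the windows at successful levels.* Let $V_j$ be the set of good objects in $X_j$. We prove by downward induction that the following statements hold at every successful level.

1. The list $X_j$ has at most $k_j$ bad objects.
2. The set $V_j$ consists of all good objects in some interval containing $i$.
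3. For $j<J$ and $d\ge1$, a good object $i-d$ belongs to $V_j$ if $d\le\lambda_j^*-\lfloor\delta\lambda_j^*\rfloor$, and only if $d\le\lambda_j^*+\lfloor\delta\lambda_j^*\rfloor$. The same holds for $i+d$ with $\rho_j^*$.

They hold at level $J$. Assume that they hold at a successful level $j$.

Either $|I_j|=n$ or $|I_j|>\min(\lambda_j^*,\rho_j^*)$, so $k_j\le\delta|I_j|$. To the left of $i$, the sets $V_j$ and $I_j$ disagree on at most $2\delta\lambda_j^*$ good objects. They disagree on none unless $|I_j|\ge(1-\delta)\lambda_j^*$. The right side is similar, and at level $J$ they agree on all good objects. Therefore

$$k_j\le\delta|I_j|,\qquad |V_j\,\triangle\,I_j|=O(\delta|I_j|),\qquad \max V_j-\min V_j\le(1+\delta)b^j. \tag{13}$$

Translate the values so that $i$ has value zero. Consecutive objects differ in value by between $1/2$ and $3/2$. By (13), all values in $V_j$ lie in $[-2b^j,2b^j]$, and $k_j\le|X_j|/b^3$. Thus Lemma 12 applies, all of $V_j$ is kept, and (12) holds.

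Every kept object has absolute value at most $b^{j+1}+4b^j$, so its index is within $3b^{j+1}$ of $i$. Hence at most $k_{j-1}$ bad objects are kept.

Suppose that level $j-1$ is also successful. Statements 1 and 2 at that level now follow. For $i-d\in V_j$, the number of steps from $i-d$ to $i$ in the kept list lies between $\min(d,3b^{j+1})-k_{j-1}$ and $d+k_{j-1}$. So this object enters $X_{j-1}$ if $d\le\lambda_{j-1}-k_{j-1}$, and only if $d\le\lambda_{j-1}+k_{j-1}$.

We have $k_{j-1}\le\lfloor\delta\lambda_{j-1}\rfloor$, and both functions $\lambda\mapsto\lambda\pm\lfloor\delta\lambda\rfloor$ are nondecreasing on the integers. Statement 3 follows on the left, and the right side is the same.

*Step 3: the Huber term.* Fix a successful level $j$. For $l\in V_j$, the difference between the positions of $l$ and $i$ in $X_j$ is within $k_j$ of $l-i$. Thus

$$|(z_l-z_i)-(u_l-u_i)|\le k_j\le\delta b^j. \tag{14}$$

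By (13), the numbers $z_l$ for $l\in V_j$ lie in an interval of length $0.6\,b^j$.

Sum (8) over $V_j$, where $\nu$ vanishes. The vector $\gamma^{(j)}$ sums to zero over $X_j$, and $\beta^S$ sums to zero over $S$. Each of these index sets contains $V_j$ and at most $k_j$ further entries. Hence

$$\Big|\sum_{l\in V_j}H_j'(z_l)\Big|\le4Jk_j,$$

and the mean of $H_j'(z_l)$ over $V_j$ is $O(J\delta)$.

If some $|z_l|$ exceeded $b^j$, this mean would have absolute value at least $0.4$. Therefore $H_j'(z_l)=z_l/b^j$ throughout $V_j$. Using (14) and then (13), we obtain

$$H_j'(z_i)=b^{-j}\big(z_i-\operatorname{mean}_{V_j}z\big)+O(J\delta)=b^{-j}\big(u_i-\operatorname{mean}_{I_j}u\big)+O(J\delta). \tag{15}$$

*Step 4: summing the levels.* Iterate (12) until level $0$ or the first unsuccessful level. If all levels are successful, the remainder $\gamma_i^{(0)}$ is zero. By (15), the accumulated sum then differs from the sum in (10) by $O(J^2\delta)$.

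Otherwise, both sums and the remainder are $O(J)$. By (11), this case contributes $O(J^2\delta)$ to the expectation. ∎

**Lemma 14.** *Every $u\in\mathbb R^n$ satisfies $\Delta(u)\le12b^2\|Mu\|_\infty$.*

*Proof.* The function $\omega(d)=d\ln(2en/d)$, with $\omega(0)=0$, is concave and increasing on $[0,n]$. Let $T$ be the maximum of $|u_k-u_i|/\omega(k-i)$ over $i<k$. Replacing $u$ by $-u$ if necessary, choose $i<k$ with $u_k-u_i=T\omega(d)$, where $d=k-i$.

Let $d_j$ be the distance between the midpoints of the level-$j$ cells of $i$ and $k$. Then

$$(\Pi_ju)_k-(\Pi_ju)_i\le T\omega(d_j).$$

If the cells coincide, both sides vanish. Otherwise this is Jensen's inequality.

We have $d_J=0$. For $j<J$, the expected offset of the midpoint of the cell of $i$ from $i$ is

$$\tfrac12\,\mathbb E\big[\min(\rho_j^*,n-i)-\min(\lambda_j^*,i-1)\big].$$

This is nonincreasing in $i$. Thus $\mathbb Ed_j\le d$, and $\mathbb E\,\omega(d_j)\le\omega(d)$ at every level.

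Now let $j$ be the least level with $b^j\ge4d$, or $J$ if there is none. Then $b^j\le4bd$, and

$$\Pr(d_j>0)\le\sum_{l=j}^{J-1}d\,b^{-l}\le\tfrac12.$$

Put $\mu=\mathbb Ed_j\le d$. Jensen's inequality conditional on $d_j>0$ gives

$$\mathbb E\,\omega(d_j)\le\mu\ln(en/\mu)\le d\ln(en/d)=\omega(d)-d\ln2,$$

where the second expression is zero if $\mu=0$. Summing over all levels, we obtain

$$2\|Mu\|_\infty\ge(Mu)_k-(Mu)_i\ge Tb^{-j}d\ln2\ge\frac{T\ln2}{4b}.$$

The lemma follows because $\Delta(u)\le T\omega(1)\le Tb$. ∎

### 6.4. Proof of Theorem 8

Lemma 9 gives nonnegativity and convexity. Suppose that each pair is inverted with probability at most $b^{-11}$. By translation invariance, we may work on the subspace $\sum_iu_i=0$. For $0\le\tau\le1$, put

$$Q_\tau(u)=\tau Q(u)+\tfrac12(1-\tau)\,u^\top Mu.$$

If $u$ minimizes $Q_\tau$, then $\tau\gamma+(1-\tau)Mu=0$ for some subgradient $\gamma$ of $Q$. If also $\Delta(u)\le1/2$, then Lemma 13 gives $\|Mu\|_\infty=O(J^2b^{-4})$, and Lemma 14 gives $\Delta(u)=O(J^2/b^2)$. For large $C$, every minimizer of $Q_\tau$ therefore satisfies

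$$\Delta(u)\le\tfrac12\ \Longrightarrow\ \Delta(u)\le\tfrac14. \tag{16}$$

For $\tau<1$, the function $Q_\tau$ is strongly convex on the subspace. Its minimizer $u_\tau$ is unique and continuous in $\tau$, and $u_0=0$. By (16), $\Delta(u_\tau)\le1/4$ for all $\tau<1$. A limit point $u^*$ as $\tau\to1$ minimizes $Q$ and satisfies $\Delta(u^*)\le1/4$.

By (16) with $\tau=1$, the compact set $\{\Delta=1/2\}$ contains no minimizer of $Q$. On this set, $Q$ exceeds $Q(u^*)$ by some positive gap. By convexity, the same gap holds wherever $\Delta\ge1/2$. That region contains every score vector that violates $g_1>\dots>g_n$. The loss is therefore consistent, and its tolerance is at least $b^{-11}\ge c/(\log n)^{11}$.

It remains to smooth the loss. The argument used only the bounds on inversion probabilities, and the distributions that satisfy those bounds form a compact set. The gap

$$\min_{\Delta=1/2}Q-\min_{\Delta\le1/2}Q$$

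is positive and continuous on this set, so it is bounded away from zero.

Convolve $\Phi$ with a smooth probability density supported in a small ball. The result is infinitely differentiable, nonnegative, convex and translation invariant. Since $\Phi$ is Lipschitz, a small enough ball changes it uniformly by less than a third of the minimum gap. The gap stays positive, so the smoothed loss is also consistent. ∎

The proof does not use the assumption that the identity is the most probable list. At the same noise level, the loss therefore recovers the pairwise majority order, which is the Bayes ranking for Kendall's distance, even if that order never occurs as a label.

## 7. Conclusion

We have studied consistency when the labels are complete lists whose errors are rare for each pair but otherwise arbitrary. Pointwise losses, convex pairwise losses and three standard listwise losses tolerate only polynomially small noise. A convex listwise loss can tolerate inverse polylogarithmic noise with one score per object and ordinary sorting.

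Three questions remain open. (1) We have not optimized the constant or the exponent $11$, and we do not know whether a convex loss can have tolerance independent of $n$. (2) The maximum in (3) ranges over exponentially many sets, and it would be useful to obtain similar tolerance in polynomial time. (3) We have not shown that the pruning loss is consistent on all order preserving distributions, and one may ask for a single convex loss with both guarantees.
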